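# A SHORT PROOF OF THE OSCILLATION BOUND FOR KERNEL DENSITY ESTIMATORS UNDER DEPENDENCE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short, self-contained proof of Xiao and Yin's almost sure uniform bound for kernel density estimators. The setting is a stationary causal process with bounded conditional densities, a smooth marginal density and a growth condition on its predictive dependence measures. The kernel is Hölder continuous apart from finitely many jumps. A linear recursion for one integral replaces the usual tail truncation, grid and Freedman inequality. As a result, no moment of the observations is needed.

*Keywords and phrases.* Kernel density estimators, almost sure convergence, predictive dependence measure, exponential moments.

## 1. Introduction

Let $\{\varepsilon_n\}_{n\in\mathbb Z}$ be independent and identically distributed (iid), put $\mathcal F_n=(\dots,\varepsilon_{n-1},\varepsilon_n)$, and let

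$$X_n=J(\mathcal F_n) \tag{1.1}$$

for a measurable function $J$. The common density $f$ of the $X_n$ is estimated by

$$f_n(x)=\frac1n\sum_{i=1}^nK_{b_n}(x-X_i),\qquad K_b(x)=\frac1bK\Big(\frac xb\Big), \tag{1.2}$$

where $\int K=1$, $b_n\to0$ and $nb_n\to\infty$.

For iid data, the uniform behavior of $f_n$ is well understood, see e.g., **[2]**. For the model (1.1), Wu, Huang and Huang **[10]** bounded $\sup_x|f_n(x)-Ef_n(x)|$ using the dependence measures of Wu **[7]**. Xiao and Yin **[11**, Theorem 3.1**]** refined the logarithmic factor in the dependence term and included the bias. Their theorem is the subject of this paper.

The existing proof splits $f_n-Ef_n$ into a martingale part and a predictable part. For the martingale part, **[11]** refers to **[10]**. The method, which is written out for related processes in **[8**, Lemma 3.3**]** and **[11**, Theorem 3.7**]**, has several stages. One discards large $|x|$ by a moment assumption, places a grid on the remaining interval, applies Freedman's inequality **[3]** at each grid point, takes a union bound and interpolates. For the predictable part, **[11]** applies the inequalities of Doob, Burkholder, Minkowski and Hölder to a random function and again to its derivative, and then uses a Sobolev inequality from **[8]**.

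We keep the splitting and simplify both estimates. The main change concerns the martingale part. If $W_k(x)$ denotes its suitably scaled partial sums, then

$$E\int_{\mathbb R}[\cosh W_k(x)-1]\,dx$$

satisfies a first-order linear recursive inequality in $k$, because a conditional density is bounded and has mass one. This treats the whole line at once, with no truncation, grid or concentration theorem. The predictable part requires one computation in a Hilbert norm and a doubling inequality.

Several ideas are borrowed. Bounding a supremum by an integrated exponential moment goes back to Salem and Zygmund **[6]**. The hyperbolic cosine is used for martingales by Pinelis **[5]**. Subtracting the constant term to remove the size of the index set is analogous to a device in Minsker's matrix inequalities **[4]**. Our treatment of the predictable part condenses the projection and Fourier arguments of Wu **[8]** and the classical dyadic maximal inequality, for which see **[9**, Proposition 1**]**. The contribution here is the recursion (3.8) and the short proof built on it.

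## 2. Conditions and notation

We write $\|Z\|=(E|Z|^2)^{1/2}$ for a random variable $Z$, and $|h|_\infty$ for the essential supremum of $|h|$ on $\mathbb R$. Integrals are over $\mathbb R$, and $C$ is a constant that may change between occurrences. Slowly varying functions $l$ are positive and measurable, so that $l(sn)/l(n)\to1$ uniformly for $1\le s\le2$ **[1**, Theorem 1.2.1**]**.

Let $f_k(x|\mathcal F_i)$ be the conditional density of $X_{i+k}$ given $\mathcal F_i$, in a jointly measurable version that is the same function for all $i$. Let $\varphi_k(t|\mathcal F_i)$ be its Fourier transform, with the convention $\widehat h(t)=\int e^{\sqrt{-1}tx}h(x)\,dx$. Put $\mathcal F_0^*=(\dots,\varepsilon_{-1},\varepsilon_0')$, where $\varepsilon_0'$ is a copy of $\varepsilon_0$ independent of all the $\varepsilon_i$. For $k\ge0$, the predictive dependence measures are

$$\overline\theta_2(k)=\Big[\int\|f_{1+k}(x|\mathcal F_0)-f_{1+k}(x|\mathcal F_0^*)\|^2dx\Big]^{1/2},$$

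$$\overline\psi_2(k)=\Big[\int\|f'_{1+k}(x|\mathcal F_0)-f'_{1+k}(x|\mathcal F_0^*)\|^2dx\Big]^{1/2}.$$

Both are zero for $k<0$. As in **[11]**, a hypothesis on $\overline\psi_2$ includes the existence of the derivatives. Finally, set

$$\overline\Theta_2(n)=\sum_{j\in\mathbb Z}\Big(\sum_{k=1-j}^{n-j}\overline\theta_2(k)\Big)^2,\qquad \overline\Psi_2(n)=\sum_{j\in\mathbb Z}\Big(\sum_{k=1-j}^{n-j}\overline\psi_2(k)\Big)^2. \tag{2.1}$$

**Condition 2.1.**

(i) Almost surely, $\sup_xf_1(x|\mathcal F_0)\le C_0$, where $C_0$ is a finite constant.

(ii) We have $\int(1+u^2)|K(u)|\,du<\infty$. There are $L<\infty$, $0<\tau\le1$ and a finite, possibly empty, set $T$ such that $|K|\le L$ and
$$|K(u)-K(v)|\le L|u-v|^\tau\quad\text{whenever }u<v\text{ and }[u,v]\cap T=\emptyset.$$

(iii) The density $f$ has a bounded continuous second derivative, and $\int uK(u)\,du=0$.

Conditions (i) and (iii) are those of **[11]**. In place of (ii), that paper assumes that $E|X_0|^a<\infty$ for some $a>0$, and that $K$ is Hölder continuous with bounded support $A$. Its arguments use the Hölder bound on all of $\mathbb R$, which is the case $T=\emptyset$. We allow $T\ne\emptyset$ to cover kernels, such as the uniform kernel, that are Hölder continuous only on a supporting interval.

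Hölder continuity on an arbitrary bounded support cannot be what is intended. If $K$ is constant on a symmetric Cantor set of positive measure and zero elsewhere, then $f_n$ vanishes on a dense set and is not uniformly consistent.

## 3. Main results

### 3.1. Oscillations of kernel density estimators

**Theorem 3.1.** *Suppose that Condition 2.1 holds and $\log n=o(nb_n)$. Put $\widetilde l(n)=\sqrt{\log n}\,\log\log n$.*

(i) *If $\overline\Theta_2(n)+\overline\Psi_2(n)=O(n^\alpha l(n))$ with $1\le\alpha\le2$ and $l$ slowly varying, then*

$$\sup_{x\in\mathbb R}|f_n(x)-f(x)|=O_{\rm a.s.}\Big(\sqrt{\frac{\log n}{nb_n}}+b_n^2\Big)+o_{\rm a.s.}\big(n^{\alpha/2-1}l^{1/2}(n)\widetilde l(n)\big)\mathbf 1_{\{\alpha\ge6/5\}}. \tag{3.1}$$

(ii) *If $\overline\Theta_2(n)+\overline\Psi_2(n)=O(n)$, then*

$$\sup_{x\in\mathbb R}|f_n(x)-f(x)|=O_{\rm a.s.}\Big(\sqrt{\frac{\log n}{nb_n}}+b_n^2\Big). \tag{3.2}$$

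These are the conclusions of **[11**, Theorem 3.1**]**, without its moment assumption and without bounded support of $K$.

**Remark 3.2.** The proof of **[11**, Lemma 3.4**]** applies Doob's inequality to the sums $H_n(x)$ defined below, which in general are not a martingale in $n$. The doubling inequality (3.12) supplies the required maximal bound when $\alpha>1$. We do not claim that bound for $\alpha=1$, and the theorem does not need it.

Following **[10, 11]**, put

$$H_n(x)=\sum_{i=0}^{n-1}[f_1(x|\mathcal F_i)-f(x)] \tag{3.3}$$

and write

$$f_n(x)-Ef_n(x)=\frac{P_n(x)+Q_n(x)}n, \tag{3.4}$$

where

$$P_n(x)=\sum_{i=1}^n\Big[K_{b_n}(x-X_i)-\int K_{b_n}(x-z)f_1(z|\mathcal F_{i-1})\,dz\Big],$$

$$Q_n(x)=\int K(u)H_n(x-b_nu)\,du.$$

**Lemma 3.3.** *Under Condition 2.1* (i)–(ii) *and $\log n=o(nb_n)$,*
$$\sup_x|P_n(x)|=O_{\rm a.s.}\big(\sqrt{n\log n/b_n}\big).$$

*Proof.* Write $b=b_n$, $\lambda=\sqrt{\log n/(nb)}$ and $\kappa=\int K^2$. Fix $n$ so large that $nb\ge1$ and $2L\lambda\le1$. Let $W_k(x)$ be $\lambda b$ times the sum of the first $k$ terms of $P_n(x)$, and put

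$$I_{n,k}=\int[\cosh W_k(x)-1]\,dx,\qquad 0\le k\le n.$$

For each $x$, the sequence $W_k(x)$ is a martingale. Its $k$th increment is bounded by $1$ in absolute value and has conditional variance at most

$$v_k(x)=\lambda^2\int K^2\Big(\frac{x-z}b\Big)f_1(z|\mathcal F_{k-1})\,dz.$$

Set $\eta=\kappa\lambda^2b=\kappa(\log n)/n$. The conditional density is at most $C_0$ and integrates to one, so

$$v_k(x)\le C_0\eta,\qquad\int v_k(x)\,dx=\eta. \tag{3.5}$$

For $|y|\le1$, we have $e^{\pm y}\le1\pm y+y^2$, and therefore

$$\cosh(w+y)\le(1+y^2)\cosh w+y\sinh w. \tag{3.6}$$

Take $w=W_{k-1}(x)$ and let $y$ be the next increment. The last term has conditional mean zero, so

$$E[\cosh W_k(x)-1\,|\,\mathcal F_{k-1}]\le(1+v_k(x))[\cosh W_{k-1}(x)-1]+v_k(x). \tag{3.7}$$

Integrating in $x$, taking expectations and using (3.5), we get

$$EI_{n,k}\le(1+C_0\eta)EI_{n,k-1}+\eta,\qquad I_{n,0}=0. \tag{3.8}$$

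Thus $1+C_0EI_{n,n}\le(1+C_0\eta)^n\le n^{C_0\kappa}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $I_{n,n}\le n^{C_0\kappa+2}$ for all large $n$.

Suppose that $T=\emptyset$, and let $\delta=n^{-1-1/\tau}$. Then

$$|W_n(x)-W_n(y)|\le1\quad\text{whenever }|x-y|\le\delta, \tag{3.9}$$

since the left side is at most $2\lambda nL(\delta/b)^\tau\le2L\lambda$. The integrand of $I_{n,n}$ is nonnegative, so restricting it to $[x-\delta,x+\delta]$ gives $I_{n,n}\ge\delta(e^{|W_n(x)|-1}-2)$ for every $x$. Hence

$$\lambda b\sup_x|P_n(x)|=\sup_x|W_n(x)|\le1+\log(2+I_{n,n}/\delta)=O_{\rm a.s.}(\log n), \tag{3.10}$$

which is the assertion.

If $T$ has $r\ge1$ points, only (3.9) needs checking, and we take $\delta=n^{-4-1/\tau}$. By condition (i), the probability that $|X_i-X_j|\le\delta$ for some $1\le i<j\le n$ is at most $C_0n^2\delta$. So almost surely there is no such pair for large $n$. For $|x-y|\le\delta$, the difference $|K((x-z)/b)-K((y-z)/b)|$ is at most $L/n$, except for $z$ in $r$ intervals of length at most $\delta$, where it is at most $2L$. Together these intervals contain at most $r$ observations and have conditional probability at most $rC_0\delta$. The left side of (3.9) is then at most $2L\lambda(1+r+rC_0n\delta)$, which tends to zero, and (3.10) follows as before. □

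**Lemma 3.4.** *Suppose that Condition 2.1* (i) *holds, $K$ is integrable, and $\overline\Theta_2(n)+\overline\Psi_2(n)=O(a_n^2)$, where $a_n^2=n^\alpha l(n)$ with $\alpha>1$ and $l$ slowly varying. Then*
$$\sup_x|Q_n(x)|=o_{\rm a.s.}(a_n\widetilde l(n)).$$

*Proof.* Since $|Q_n(x)|\le|H_n|_\infty\int|K|$, it suffices to bound $|H_n|_\infty$. For a random function $Z(t)$, consider the Hilbert norm given by

$$\|Z\|_*^2=\frac1{2\pi}\int(1+t^2)\|Z(t)\|^2dt.$$

Fourier inversion, the Cauchy–Schwarz inequality and $\int(1+t^2)^{-1}dt=\pi$ give $E|H_n|_\infty^2\le\frac12\|\widehat H_n\|_*^2$.

Let $\mathcal P_j=E(\cdot|\mathcal F_j)-E(\cdot|\mathcal F_{j-1})$. For $k<0$, we have $\mathcal P_0\varphi_1(t|\mathcal F_k)=0$. For $k\ge0$,

$$\mathcal P_0\varphi_1(t|\mathcal F_k)=E\big[\varphi_{1+k}(t|\mathcal F_0)-\varphi_{1+k}(t|\mathcal F_0^*)\,\big|\,\mathcal F_0\big],$$

by the tower property and because averaging over $\varepsilon_0'$ amounts to conditioning on $\mathcal F_{-1}$. By Plancherel's identity, the difference in brackets has squared $*$-norm $\overline\theta_2(k)^2+\overline\psi_2(k)^2$. Jensen's inequality and stationarity therefore give

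$$\|\mathcal P_j\varphi_1(\cdot|\mathcal F_i)\|_*\le\overline\theta_2(i-j)+\overline\psi_2(i-j).$$

For each $t$, the variable $\widehat H_n(t)$ is bounded and centered. The remote past of an iid sequence is trivial, so $\widehat H_n(t)$ is the orthogonal sum of the $\mathcal P_j\widehat H_n(t)$. Consequently,

$$\begin{aligned}E|H_n|_\infty^2\le\frac12\sum_{j\in\mathbb Z}\|\mathcal P_j\widehat H_n\|_*^2&\le\frac12\sum_{j\in\mathbb Z}\Big(\sum_{i=0}^{n-1}[\overline\theta_2(i-j)+\overline\psi_2(i-j)]\Big)^2\\&\le\overline\Theta_2(n)+\overline\Psi_2(n).\end{aligned} \tag{3.11}$$

Now let $M_n=\max_{1\le m\le n}|H_m|_\infty$ and $M_n'=\max_{1\le m\le n}|H_{n+m}-H_n|_\infty$. These variables are at most $C_0n$ and have the same law. Since $M_{2n}\le|H_n|_\infty+\max(M_n,M_n')$, we obtain from (3.11) that, for large $n$,

$$\|M_{2n}\|\le Ca_n+\sqrt2\,\|M_n\|. \tag{3.12}$$

Divide by $a_{2n}$. As $\sqrt2\,a_n/a_{2n}\to2^{(1-\alpha)/2}<1$, the sequence $\|M_{2^d}\|/a_{2^d}$ is bounded. Therefore

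$$E\sum_{d\ge2}\Big(\frac{M_{2^d}}{a_{2^d}\widetilde l(2^d)}\Big)^2\le C\sum_{d\ge2}\frac1{d\log^2d}<\infty,$$

and the terms of the series on the left tend to zero almost surely. For $2^{d-1}<n\le2^d$, we have $|H_n|_\infty\le M_{2^d}$ and $a_{2^d}\widetilde l(2^d)=O(a_n\widetilde l(n))$. The lemma follows. □

*Proof of Theorem 3.1.* By condition (iii) and Taylor's formula, for every $x$,

$$\begin{aligned}|Ef_n(x)-f(x)|&=\Big|\int K(u)[f(x-b_nu)-f(x)+b_nuf'(x)]\,du\Big|\\&\le\frac{b_n^2}2|f''|_\infty\int u^2|K(u)|\,du.\end{aligned}$$

For $\alpha\ge6/5$, this bound, (3.4) and the two lemmas give (3.1).

For $1\le\alpha<6/5$, choose $\beta\in(\alpha,6/5)$. Lemma 3.4 applies with $a_n^2=n^\beta$ and yields $\sup_x|Q_n(x)|/n=o_{\rm a.s.}(n^{-2/5})$. Considering $b_n\le n^{-1/5}$ and $b_n>n^{-1/5}$ separately shows that

$$\sqrt{\frac{\log n}{nb_n}}+b_n^2\ge n^{-2/5},\qquad n\ge3.$$

So the contribution of $Q_n$ is absorbed by the first term of (3.1). This proves (i), and (ii) is the case $\alpha=1$, $l\equiv1$. □

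### 3.2. Moduli of continuity

A separate result, **[11**, Theorem 3.7**]**, concerns the modulus $\sup_{|x-y|\le\delta_n}|G_n(x)-G_n(y)|$ of $G_n=\sqrt{nb_n}(f_n-Ef_n)$. It plays no part in Theorem 3.1, and we do not reprove it, because it fails as stated.

Indeed, take iid standard normal observations, the triangular kernel and $\delta_n=b_n=n^{-1/5}$. The hypotheses of that theorem hold, and its conclusion says that the modulus tends to zero almost surely. By Lindeberg's theorem, however, $G_n(b_n)-G_n(0)$ has a normal limit with variance $f(0)\int[K(u+1)-K(u)]^2du>0$.

## 4. Applications

We end with a linear process that satisfies our hypotheses but not the moment assumption of **[11]**. Fix $0<\rho<1$, and let the innovations have density

$$f_\varepsilon(x)=c\,(e+x^2)^{-1/2}[\log(e+x^2)]^{-5}.$$

This function and its first two derivatives are continuous, bounded and square integrable, and $P(|\varepsilon_0|>s)\asymp(\log s)^{-4}$ as $s\to\infty$. By the Borel–Cantelli lemma, the series

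$$X_k=\sum_{i=0}^\infty\rho^i\varepsilon_{k-i}$$

converges almost surely. The two summands in $X_1=\varepsilon_1+\rho X_0$ are independent, so $E|X_1|^a=\infty$ for every $a>0$. Also $f_1(x|\mathcal F_0)=f_\varepsilon(x-\rho X_0)$, which gives condition (i) and the smoothness of $f$ required in (iii).

Moreover, $f_{1+k}(x|\mathcal F_0)=g_k(x-\rho^{k+1}X_0)$, where $g_k$ is the convolution of $f_\varepsilon$ with a probability measure. Apply

$$\int|g(x+s)-g(x)|^2dx\le\min\Big(4\int g^2,\ s^2\int(g')^2\Big)$$

to $g_k$ and $g_k'$. This yields

$$\begin{aligned}\overline\theta_2(k)^2+\overline\psi_2(k)^2&\le CE\min\{1,\rho^{2k}(\varepsilon_0-\varepsilon_0')^2\}\\&\le C\big[\rho^k+P(|\varepsilon_0-\varepsilon_0'|>\rho^{-k/2})\big]=O(k^{-4}).\end{aligned}$$

Hence, by (2.1),

$$\overline\Theta_2(n)+\overline\Psi_2(n)\le n\Big(\sum_{k\ge0}[\overline\theta_2(k)+\overline\psi_2(k)]\Big)^2=O(n).$$

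For any kernel allowed by Condition 2.1 and $b_n\asymp(n^{-1}\log n)^{1/5}$, Theorem 3.1 now gives

$$\sup_{x\in\mathbb R}|f_n(x)-f(x)|=O_{\rm a.s.}\big((n^{-1}\log n)^{2/5}\big).$$
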